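\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\define}{\mathrel{{\mathop:}{=}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Asymptotically Exact Convex Reformulations of Poisoning]%
{Conditions for Asymptotically Exact Convex Reformulations of
Poisoning Attacks on Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We consider an attacker who injects box-constrained observations into
  the training set of an $\ell_2$-regularized logistic regression so as
  to maximize the clean training loss. The budget is at most the sample
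  size, and each label is prescribed for at least a third of it. We
  give conditions under which this nonconvex bilevel problem is solved,
  up to a vanishing relative gap, by one convex problem involving the
  Lambert function. For every dataset, we bound the gap from above and
  from below by how strongly linear combinations of the features can
  concentrate on few observations. At a fixed poisoning rate and
  penalty, the gap vanishes for data with sufficiently many rare
  features, and for wide data whose smallest singular value diverges.
  Two poisoning locations are then asymptotically optimal, and all
  nearly optimal attacks yield nearly the predictions of one
  $\ell_1$-penalized logistic regression. As a result, a globally
  optimal attack can leave the training accuracy at $1-o(1)$ although a
  feasible attack reduces it to zero. For light-tailed data with a small
  poisoning rate, a sufficiently high dimension, and negligible
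  regularization, the optimal increase of the loss is asymptotically
  half the value of a second convex problem.
\end{abstract}

\keywords{Data poisoning, Logistic regression, Bilevel optimization,
Hidden convexity, Global optimization}
\subjclass[2020]{Primary 90C26; Secondary 90C25, 62J12}

\maketitle

\section{Introduction}
\label{sec:introduction}

Classifiers are often fitted to data that their owners cannot inspect.
In a \emph{poisoning attack}, an adversary exploits this by adding
observations that mislead the training procedure. Finding the most
harmful attack is a nonconvex bilevel problem, which is commonly treated
by local methods \citep{biggio,mei}. A local solution, however, says
neither how much damage is possible nor which properties of the data
determine it. Both questions concern the global optimum.

\citet{costa} take up the global problem for logistic regression. They
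express the clean loss as a concave function and make the stationarity
condition affine, so that only bilinear equations remain nonconvex.
Their branch-and-bound runs certify no instance as optimal. They also
leave open how susceptibility depends on the dataset. We use their
model, their change of variables, and their concave form of the loss.

\citet{steinhardt} bound the worst-case loss by a convex minimax
problem. That bound includes the loss on the poisoning points. In our
model, it always exceeds the optimum by at least an eighth of the
budget; see Section~\ref{sec:upper}. \citet{koh} show that two poisoning
locations suffice if fractional copies and an unused part of the budget
are allowed. As \citet{costa} note, this does not cover prescribed class
counts. \citet{sosnin} obtain exact certificates from mixed-integer
models, which again have to be solved by a global method.

\citet{lu} characterize which given classifiers can be reached by
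poisoning. For logistic regression with unbounded features, their
threshold contains the constant $W(1/e)$, where $W$ is the Lambert
function. This constant also appears below. \citet{suya} determine the
optimal attack for the hinge loss on one-dimensional Gaussian mixtures
and give upper bounds for general distributions. That many features can
help an attacker is observed by \citet{steinhardt} and proved for robust
gradient aggregation by \citet{hoang}. We know of no earlier efficient
method that finds the optimal value of the bilevel problem up to a
vanishing gap for a broad class of datasets of growing dimension.

In this paper, we obtain such a method in two regimes. The first one
consists of data that admit \emph{spikes}, i.e., linear scores that are
large on few observations and nearly zero on the others. For a fixed
poisoning rate and a penalty that is small compared with the sample
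size, a three-dimensional space of spikes makes a convex problem in the
classifier coefficients asymptotically exact
(Theorem~\ref{thm:exact}). At least one spike is necessary for this
(Theorem~\ref{thm:converse}). No statistical model is assumed. For
example, one categorical variable with many levels can suffice, whatever
the labels and the other features are. The convex problem then also
determines the predictions of the optimally poisoned classifier. The
second regime consists of light-tailed, high-dimensional data at a small
poisoning rate and with negligible regularization. There, the optimal
damage is asymptotically half the value of another convex problem
(Theorem~\ref{thm:light}).

Some ingredients are known. The scalar function in our upper bound is a
section of the function of \citet{fitzpatrick}, which
\citet{rakotomandimby} compute for the logistic loss and use for
training. The contrast between concentrated and spread-out subspaces
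goes back to \citet{kadec}, and $\ell_1$-penalties are known to arise
from worst-case data perturbations \citep{xu}. Our main contribution is
the construction of attacks that attain the convex bounds asymptotically
while satisfying the box constraints, the class counts, and the
defender's optimality condition exactly.

Section~\ref{sec:model} states the model. Section~\ref{sec:spikes}
treats data with spikes, and Section~\ref{sec:classifier} describes the
resulting classifiers. Light-tailed data are the subject of
Section~\ref{sec:light}, and Section~\ref{sec:conclusion} lists what
remains open.

\section{Model}
\label{sec:model}

The clean data are $(x_i,y_i)\in Q\times\{0,1\}$, $i=1,\dots,n$, where
$Q\define\{1\}\times[0,1]^{d-1}$ and the first coordinate represents the
intercept. Let $X\in\R^{n\times d}$ have the rows $x_i^\top$, and let
$c\define(1,\frac12,\dots,\frac12)$ be the center of~$Q$. We set
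$s_i\define1-2y_i$, $\phi(\theta)\define\log(1+e^\theta)$, and
$\sigma\define\phi'$. A classifier $\beta\in\R^d$ predicts the
probability $m_\beta(x)\define\sigma(\beta^\top x)$ and has the clean
loss
\[
  L(\beta)\define\sum_{i=1}^n\phi(s_i\beta^\top x_i).
\]

\subsection{Poisoning Attack}

The attacker adds $q$ points with prescribed labels $y_k^p$, of which
$q_y$ equal $y\in\{0,1\}$. With $s_k^p\define1-2y_k^p$ and $\lambda>0$,
the problem of \citet{costa} is
\begin{equation}
  \label{P1}\tag{P1}
  \begin{aligned}
    z^*\define\max_{x_1^p,\dots,x_q^p\in Q}\quad & L(\beta)\\
    \text{s.t.}\quad & \beta=\argmin_{\beta'\in\R^d}
    \Big\{L(\beta')+\lambda\|\beta'\|_2^2
    +\sum_{k=1}^q\phi(s_k^p\beta'^\top x_k^p)\Big\}.
  \end{aligned}
\end{equation}
Throughout the paper, we assume
\begin{equation}
  \label{eq:budget}
  0<\rho\define q/n\le1,\qquad q_0,q_1\ge q/3.
\end{equation}
This covers the budgets and the alternating labels in their experiments.
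The lower level is strongly convex. Its solution thus depends
continuously on the attack and is characterized by
\begin{equation}
  \label{eq:stationarity}
  \nabla L(\beta)+2\lambda\beta+\sum_{k=1}^qs_k^p\alpha_kx_k^p=0,
  \qquad\alpha_k\define\sigma(s_k^p\beta^\top x_k^p).
\end{equation}

\subsection{Attacks with Two Locations}

We define
\[
  \psi(a)\define a\log\frac{a}{1-a},\quad a\in[0,1),\qquad
  \K\define\{h\in\R^d:0\le h_j\le h_1\text{ for all }j\},
\]
with $\psi(0)=0$. The set $\K$ is the convex cone generated by~$Q$, and
$\alpha_ks_k^p\beta^\top x_k^p=\psi(\alpha_k)$ holds
in~\eqref{eq:stationarity}. Our attacks are built from the following
aggregated form of the variables of \citet{costa}.

\begin{lem}
  \label{lem:two}
  Let $\beta\in\R^d$ and $h^0,h^1\in\K$ satisfy $0<h_1^y<q_y$ and
  \begin{align}
    \nabla L(\beta)+2\lambda\beta+h^0-h^1&=0,\label{eq:stat-h}\\
    (-1)^y\beta^\top h^y&=q_y\psi(h_1^y/q_y),\quad y=0,1.
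    \label{eq:bilinear}
  \end{align}
  Then placing all points with label $y$ at $x^y\define h^y/h_1^y$ is a
  feasible attack with classifier~$\beta$.
\end{lem}

\begin{proof}
  We have $x^y\in Q$, and \eqref{eq:bilinear} says that
  $\sigma((-1)^y\beta^\top x^y)=h_1^y/q_y$. Hence, \eqref{eq:stat-h}
  is~\eqref{eq:stationarity}.
\end{proof}

\section{Convex Reformulation for Data with Spikes}
\label{sec:spikes}

We derive a convex upper bound in Section~\ref{sec:upper} and estimate
its minimizer in Section~\ref{sec:bounds}. Sections~\ref{sec:exact}
and~\ref{sec:converse} bound the gap from both sides, and
Section~\ref{sec:examples} gives classes of data for which it vanishes.

\subsection{A Convex Upper Bound}
\label{sec:upper}

Recall that $W(r)$ is the solution of $We^W=r$ for $r>0$.

\begin{lem}
  \label{lem:omega}
  The function $\psi$ is convex, and its conjugate is
  \[
    \omega(t)\define\max_{0\le a<1}\{at-\psi(a)\}=W(e^{t-1}).
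  \]
  The maximizer is $a=\omega'(t)=\omega(t)/(1+\omega(t))$. Moreover,
  $t\le2\omega(t)$ holds, and $\phi-\omega$ is nonnegative and
  increasing.
\end{lem}

\begin{proof}
  With $r=a/(1-a)$, the derivative $\psi'(a)=\log r+1+r$ increases from
  $-\infty$ to~$\infty$. The equation $\psi'(a)=t$ gives $r=W(e^{t-1})$
  and $at-\psi(a)=a(1+r)=r$. It also gives $t\le2r$ and $\log r<t$. The
  latter means $\omega'(t)<\sigma(t)$, and both $\phi$ and $\omega$
  vanish at~$-\infty$.
\end{proof}

In particular, $\min\psi=-\omega(0)=-W(1/e)\approx-0.2785$. The largest
signed margin available to a point with label $y$ is
\[
  M_y(v)\define\max_{x\in Q}\,(-1)^yv^\top x
  =(-1)^yc^\top v+\frac12\sum_{j\ge2}|v_j|.
\]
Since $\omega$ is convex and increasing, the problem
\begin{equation}
  \label{P2}\tag{P2}
  U\define\min_{v\in\R^d}\ G(v),\qquad
  G(v)\define L(v)+\frac\lambda2\|v\|_2^2+\sum_{y=0}^1q_y\,\omega(M_y(v))
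\end{equation}
is strongly convex. From now on, $v$ denotes its minimizer.

\begin{prop}
  \label{prop:upper}
  The classifier $\beta$ of every feasible attack satisfies
  \begin{equation}
    \label{eq:stability}
    U-L(\beta)\ge2\sum_{i=1}^n\big(m_\beta(x_i)-m_v(x_i)\big)^2
    +2\lambda\|\beta-v/2\|_2^2.
  \end{equation}
  In particular, $z^*\le U$.
\end{prop}

\begin{proof}
  The quantity $D\define L(v)-L(\beta)-\nabla L(\beta)^\top(v-\beta)$ is
  the sum of the Kullback--Leibler divergences between the Bernoulli
  laws with parameters $m_\beta(x_i)$ and $m_v(x_i)$. By Pinsker's
  inequality, it is at least the first term on the right
  of~\eqref{eq:stability}. From \eqref{eq:stationarity} and the
  definition of~$\omega$, we get
  \begin{align*}
    L(v)-L(\beta)
    &=D-2\lambda\beta^\top(v-\beta)
      -\sum_k\big[\alpha_ks_k^pv^\top x_k^p-\psi(\alpha_k)\big]\\
    &\ge D-2\lambda\beta^\top(v-\beta)-\sum_yq_y\,\omega(M_y(v)).
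  \end{align*}
  It remains to use
  $\frac\lambda2\|v\|_2^2-2\lambda\beta^\top(v-\beta)
  =2\lambda\|\beta-v/2\|_2^2$.
\end{proof}

In this model, the minimax bound of \citet{steinhardt} is \eqref{P2}
with $\phi$ in place of $\omega$ and $\lambda$ in place of~$\lambda/2$.
Because $M_0+M_1\ge0$, Lemma~\ref{lem:omega} shows that it exceeds $U$
by at least $(\log2-\omega(0))q/3>q/8$. Even the estimate
$U\le G(0)=n\log2+qW(1/e)$ can be useful. For the \textsf{Spambase}
instance of \citet{costa} with $n=1380$ and $q=276$, it gives
$z^*\le1033.5$, whereas their best primal and dual bounds are $998.7$
and $1122.1$.

\subsection{Valid Bounds}
\label{sec:bounds}

We abbreviate
\[
  \theta_i\define s_iv^\top x_i,\quad M_y\define M_y(v),\quad
  a_y\define\omega'(M_y),\quad E\define\sum_yq_y\,\omega(M_y).
\]
We also need the binary entropy
$\eta(\theta)\define\phi(\theta)-\theta\sigma(\theta)\in[0,\log2]$. It
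satisfies $|\eta'(\theta)|=|\theta|/(2+2\cosh\theta)\le1/4$.

\begin{lem}
  \label{lem:bounds}
  There are $\bar h^0,\bar h^1\in\K$ with $\bar h_1^y=q_ya_y$,
  $(-1)^yv^\top\bar h^y=q_ya_yM_y$, and
  \begin{equation}
    \label{eq:stat-v}
    \nabla L(v)+\lambda v+\bar h^0-\bar h^1=0.
  \end{equation}
  Furthermore,
  \begin{gather}
    U=\sum_i\eta(\theta_i)-\frac\lambda2\|v\|_2^2-\sum_yq_y\psi(a_y),
    \label{eq:dual}\\
    \frac q{11}\le\frac{q\,\omega(0)}3\le E\le U\le n,\quad
    1-a_y\ge\frac\rho4,\quad
    \max_{x\in Q}|v^\top x|\le\frac6\rho,\quad\|v\|_1\le\frac{18}\rho.
    \label{eq:bounds}
  \end{gather}
\end{lem}

\begin{proof}
  The subgradients of $M_y$ at $v$ are the vectors $(-1)^y\bar x^y$,
  where $\bar x^y\in Q$ attains the maximum. Thus, $0\in\partial G(v)$
  gives \eqref{eq:stat-v} with $\bar h^y=q_ya_y\bar x^y$. Multiplying
  \eqref{eq:stat-v} by $v$, subtracting the result from $G(v)$, and
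  using $\omega(M_y)=a_yM_y-\psi(a_y)$ yields~\eqref{eq:dual}.

  We have $E\le U\le G(0)\le n$, and the lower bound on $E$ follows from
  $\max_yM_y\ge0$. By~\eqref{eq:budget}, $\omega(M_y)\le3/\rho$. Hence,
  $1/(1-a_y)=1+\omega(M_y)\le4/\rho$ and $M_y\le6/\rho$. Finally,
  $\|v\|_1=|v_1|+M_0+M_1$ and $|v_1|\le\max_yM_y$.
\end{proof}

Problem~\eqref{P2} can therefore be restricted to a ball of radius
$18/\rho$, and $U$ can be approximated in polynomial time by standard
convex optimization.

\subsection{Asymptotic Exactness}
\label{sec:exact}

For $w\in\R^d$ normalized by $\|Xw\|_1=n$, let
\begin{equation}
  \label{eq:kappa}
  \kappa(w)\define\frac1n\Big(\sum_{i=1}^n\min\{|w^\top x_i|,1\}
  +\lambda\|w\|_2^2\Big).
\end{equation}
If $\kappa(w)$ is small, we call $w$ a spike. Almost all of the mass of
$Xw$ then lies on a small fraction of the observations, and $w$ costs
little regularization. We set
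\[
  \kappa_k\define\inf_{\mathcal W}\
  \max\{\kappa(w):w\in\mathcal W,\ \|Xw\|_1=n\},
\]
where $\mathcal W$ ranges over the $k$-dimensional subspaces of $\R^d$
on which $X$ is injective. These numbers lie in $[1/n,\infty]$ and
depend on neither the labels nor the budget.

The idea of the next proof is as follows. Apart from a small term, $U$
exceeds $L(v)$ by~$E$. Moving from $v$ along a spike adds this amount to
the clean loss. The gradient hardly changes on the way because $\sigma$
is bounded, so a small correction of the poisoning points restores
feasibility.

\begin{thm}
  \label{thm:exact}
  There is an absolute constant $C$ such that every instance of
  \eqref{P1} satisfying \eqref{eq:budget} has a feasible attack with one
  location per label whose classifier $\beta$ satisfies
  \[
    \Big(1-C\frac{\kappa_3}{\rho^2}-C\frac{\lambda}{\rho^4n}\Big)U
    \le L(\beta)\le z^*\le U.
  \]
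\end{thm}

\begin{proof}
  Let $\kappa\define2\kappa_3$ and
  $\delta\define\kappa+\lambda/(\rho^2n)$. We may assume
  $\delta\le c_0\rho^2$ for a small absolute constant $c_0$, since the
  first inequality is trivial otherwise if $C\ge2/c_0$. All constants in
  $O(\cdot)$ are absolute and independent of~$c_0$.
  By~\eqref{eq:bounds}, $\delta n/\rho\le11c_0E$. Each term
  $O(\delta n/\rho)$ is thus an arbitrarily small fraction of $E$ once
  $c_0$ is small.

  \emph{Step 1: The direction.}
  Take a three-dimensional subspace on which $X$ is injective and
  \eqref{eq:kappa} is at most~$\kappa$. It contains a vector $w$ with
  \begin{equation}
    \label{eq:orth}
    w^\top c=0,\qquad w^\top\bar h^0=0,\qquad\|Xw\|_1=n.
  \end{equation}
  Let $u_i\define s_iw^\top x_i$. After changing the sign of $w$ if
  necessary, the positive $u_i$ sum to at least~$n/2$. Let
  $g\define(0,\sign w_2,\dots,\sign w_d)$. Since $\|u\|_\infty\ge1$, we
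  have
  $n\le\|u\|_\infty\sum_i\min\{|u_i|,1\}\le\|u\|_\infty\kappa n$.
  Together with $|u_i|=|w^\top(x_i-c)|\le w^\top g/2$, this gives
  \begin{equation}
    \label{eq:lever}
    w^\top g\ge2/\kappa.
  \end{equation}

  \emph{Step 2: Stationarity and the box.}
  For $t\in[0,4]$, define
  \[
    \beta_t\define v+tw,\qquad
    r(t)\define\nabla L(v)+\lambda v-\nabla L(\beta_t)-2\lambda\beta_t.
  \]
  Both $\sigma$ and $\eta$ are $\frac14$-Lipschitz with values in
  $[0,1]$. They therefore change by at most $\min\{|u_i|,1\}$ between
  $\theta_i$ and $\theta_i+tu_i$. Using
  $2\|w\|_\infty\le1+\|w\|_2^2$, we obtain
  \[
    \|r(t)\|_\infty\le\sum_i\min\{|u_i|,1\}+\lambda\|v\|_\infty
    +8\lambda\|w\|_\infty\le22\,\delta n.
  \]
  Let $\Delta\define120\,\delta n$. For $|\tau|\le8\delta n$, set
  \[
    h^0\define\bar h^0+\Delta c+\tau g,\qquad
    h^1\define\bar h^1+\Delta c+\tau g-r(t).
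  \]
  The cone $\K$ contains $\Delta c+e$ whenever
  $\|e\|_\infty\le\Delta/4$, so $h^0,h^1\in\K$. By~\eqref{eq:stat-v},
  Equation~\eqref{eq:stat-h} holds for~$\beta_t$.

  The weights $b_y\define h_1^y/q_y$ do not depend on $\tau$ and satisfy
  $0<q_y(b_y-a_y)\le5\Delta/4$. For small $c_0$, \eqref{eq:bounds} gives
  $1-b_y\ge\rho/8$, and so $\psi'(b_y)\le2/(1-b_y)\le16/\rho$. Convexity
  also gives $\psi(a_y)\le\max\{0,\psi(b_y)\}$. Consequently,
  \begin{equation}
    \label{eq:psi-change}
    -2E\le-q_y\,\omega(0)\le q_y\big(\psi(b_y)-\psi(a_y)\big)
    \le20\Delta/\rho.
  \end{equation}

  \emph{Step 3: The sum of the bilinear equations.}
  By~\eqref{eq:stat-h}, the sum of the two equations
  \eqref{eq:bilinear} reads $\Phi(t)=0$ for the continuous function
  \[
    \Phi(t)\define-\beta_t^\top\nabla L(\beta_t)-2\lambda\|\beta_t\|_2^2
    -\sum_yq_y\psi(b_y),
  \]
  which does not depend on~$\tau$. By the definition of $\eta$,
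  \[
    \Phi(t)+L(\beta_t)=\sum_i\eta(\theta_i+tu_i)-2\lambda\|\beta_t\|_2^2
    -\sum_yq_y\psi(b_y).
  \]
  This is at most $n\log2+q\,\omega(0)\le n$. We compare it with
  \eqref{eq:dual} term by term. The first sum changes by at most
  $\kappa n$, we have $\lambda\|\beta_t\|_2^2=O(\delta n)$, and
  \eqref{eq:psi-change} bounds the last sum. Thus,
  \begin{equation}
    \label{eq:conserved}
    U-O(\delta n/\rho)\le\Phi(t)+L(\beta_t)\le n,\qquad t\in[0,4].
  \end{equation}
  Since $U\ge L(v)+E$, it follows that $\Phi(0)>0$. On the other hand,
  at most $\kappa n$ indices have $u_i>1$, and the values $u_i\in(0,1]$
  sum to at most $\kappa n$. Hence,
  \[
    L(\beta_4)\ge\sum_{i:\,u_i>1}(\theta_i+4u_i)
    \ge2n-4\kappa n-6\kappa n/\rho>n,
  \]
  which implies $\Phi(4)<0$. Fix $t\in(0,4)$ with $\Phi(t)=0$.
  By~\eqref{eq:conserved},
  \begin{equation}
    \label{eq:value}
    L(\beta_t)\ge U-O(\delta n/\rho)\ge L(v)+E/2.
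  \end{equation}
  As $L(\beta_t)\le L(v)+t\|Xw\|_1$, we also get $t\ge E/(2n)$.

  \emph{Step 4: The remaining bilinear equation.}
  By \eqref{eq:orth} and Lemma~\ref{lem:bounds},
  Equation~\eqref{eq:bilinear} for $y=0$ is
  \[
    \tau\,\beta_t^\top g
    =q_0\big(\psi(b_0)-\psi(a_0)\big)-q_0\,\omega(M_0)-\Delta\,v^\top c.
  \]
  By \eqref{eq:bounds} and~\eqref{eq:psi-change}, the right-hand side is
  at most $3E+O(\delta n/\rho)\le4E$ in absolute value. From
  \eqref{eq:lever}, $E/n\ge\rho/11$, and $\kappa\le c_0\rho^2$, we get
  \[
    \beta_t^\top g\ge\frac{2t}\kappa-\|v\|_1
    \ge\frac E{\kappa n}-\frac{18}\rho\ge\frac E{2\kappa n}.
  \]
  The equation therefore has a solution with
  $|\tau|\le8\kappa n\le8\delta n$. Since $\Phi(t)=0$, the equation for
  $y=1$ holds as well. Lemma~\ref{lem:two} provides the attack, and
  \eqref{eq:value} together with $U\ge\rho n/11$ gives
  $L(\beta_t)\ge(1-O(\delta/\rho^2))U$.
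\end{proof}

Given a primal-dual solution of \eqref{P2} and the subspace, the attack
is found by solving one scalar equation for $t$ and one linear equation
for~$\tau$. No branching is involved.

\subsection{Necessity of Spikes}
\label{sec:converse}

\begin{thm}
  \label{thm:converse}
  There is an absolute constant $C$ such that every instance of
  \eqref{P1} satisfying \eqref{eq:budget} obeys
  \[
    \kappa_1\le e^{C/\rho}\Big(\sqrt{1-z^*/U}+\frac\lambda n\Big).
  \]
\end{thm}

\begin{proof}
  Let $\gamma\define1-z^*/U$, so that $U-z^*\le\gamma n$. The first unit
  vector shows $\kappa_1\le1+\lambda/n$, so we may assume
  $\gamma\le\rho/22$. Let $\beta$ be the classifier of an optimal attack
  and $w\define\beta-v$. Then
  \[
    \|Xw\|_1\ge L(\beta)-L(v)\ge E-\gamma n\ge\rho n/22.
  \]
  From $\sigma'(\theta)\ge e^{-|\theta|}/4$ and~\eqref{eq:bounds}, we
  get
  \[
    |m_\beta(x_i)-m_v(x_i)|\ge\tfrac14e^{-7/\rho}\min\{|w^\top x_i|,1\}.
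  \]
  Now \eqref{eq:stability} and the Cauchy--Schwarz inequality yield
  \begin{gather*}
    \sum_i\min\{|w^\top x_i|,1\}\le4e^{7/\rho}n\sqrt\gamma,\\
    \lambda\|w\|_2^2\le2\lambda\|\beta-v/2\|_2^2+\frac\lambda2\|v\|_2^2
    \le\gamma n+\frac{162\lambda}{\rho^2}.
  \end{gather*}
  Rescaling $w$ to $\|Xw\|_1=n$ increases each left-hand side by a
  factor of at most $(22/\rho)^2$.
\end{proof}

For sequences of instances with fixed $\rho$ and $\lambda=o(n)$, the two
theorems give
\[
  \kappa_3\to0\quad\Longrightarrow\quad z^*/U\to1
  \quad\Longrightarrow\quad\kappa_1\to0.
\]

\subsection{Rare Features and Wide Data}
\label{sec:examples}

\begin{prop}
  \label{prop:examples}
  \begin{enumerate}
  \item[(a)] Suppose that $X$ has $p$ columns, each with sum at least
    $m>0$, such that every row has at most $k$ nonzero entries in these
    columns. Then
    \[
      \kappa_3\le\frac{6k\ell}p+\frac{4\lambda n}{\ell m^2}
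      \quad\text{for all integers }1\le\ell\le\frac p{48k}.
    \]
    In particular, $\kappa_3\to0$ if $p/k\to\infty$ and
    $pm^2/(k\lambda n)\to\infty$.
  \item[(b)] Suppose that $XX^\top\succeq\mu I$ with $\mu>0$. Then
    \[
      \kappa_3\le\frac{3\ell}n+\frac{\lambda n}{\ell\mu}
      \quad\text{for all integers }1\le\ell\le\frac n3.
    \]
    In particular, $\kappa_3\to0$ if $n\to\infty$ and
    $\mu/\lambda\to\infty$.
  \end{enumerate}
\end{prop}

\begin{proof}
  (a) Among the $p$ columns, $p'\ge p/2$ have at most $2kn/p$ nonzero
  entries. For two of them, let $o_{jj'}$ be the fraction of the sum of
  column $j$ that lies in rows where column $j'$ is nonzero. Then
  $\sum_{j'\ne j}o_{jj'}\le k$. For a uniformly random set $J$ of
  $6\ell$ of these columns, the expectation of
  $\sum_{j\ne j'\in J}o_{jj'}$ is at most $(6\ell/p')^2kp'\le3\ell/2$.
  Fix a set $J$ for which the sum is at most $3\ell/2$. At least $3\ell$
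  of its columns satisfy $\sum_{j'\in J\setminus\{j\}}o_{jj'}\le1/2$,
  and we keep $3\ell$ of those. Each kept column has at least half of
  its sum in rows where all other kept columns vanish.

  Split the kept columns into three groups of size~$\ell$. Let
  $\mathcal W$ consist of the vectors that are constant on each group
  and zero elsewhere. For $w\in\mathcal W$, we have
  $\|Xw\|_1\ge m\|w\|_1/2$ and $\|w\|_2^2\le\|w\|_1^2/\ell$, and $Xw$
  has at most $6k\ell n/p$ nonzero entries. This proves the bound.

  (b) Choose three disjoint sets of $\ell$ rows. Let $\mathcal W$
  consist of the vectors $w=X^\top(XX^\top)^{-1}u$, where $u$ is
  constant on each set and zero elsewhere. Then $Xw=u$ has at most
  $3\ell$ nonzero entries, and
  $\|w\|_2^2\le\|u\|_2^2/\mu\le\|u\|_1^2/(\ell\mu)$.

  For the two limits, take $\ell=\lceil\varepsilon p/k\rceil$ and
  $\ell=\lceil\varepsilon n\rceil$, respectively, where $\varepsilon$
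  tends to zero slowly enough.
\end{proof}

For fixed $\lambda$ and $\rho$, Part~(a) shows that \eqref{P2} is
asymptotically exact as soon as the data contain a one-hot encoded
variable with $p$ levels of comparable frequency, where $p\to\infty$ and
$p=o(n)$. Part~(b) applies to data with $d\ge n$, which may be dense.

\section{The Optimally Poisoned Classifier}
\label{sec:classifier}

\subsection{Predictions}

By Lemma~\ref{lem:bounds}, the vector $v$ minimizes
\[
  L(\beta)+\frac{q_0a_0+q_1a_1}2\sum_{j\ge2}|\beta_j|
  +(q_0a_0-q_1a_1)\,c^\top\beta+\frac\lambda2\|\beta\|_2^2.
\]
It is thus an $\ell_1$-penalized logistic regression on the clean data,
with an additional linear term and a ridge term.
Proposition~\ref{prop:upper}, Theorem~\ref{thm:exact}, and $U\le n$ give
the following result.

\begin{cor}
  \label{cor:lasso}
  Consider instances satisfying \eqref{eq:budget},
  $\kappa_3=o(\rho^2)$, and $\lambda=o(\rho^4n)$. Then every sequence of
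  attacks with $L(\beta)\ge(1-o(1))z^*$ satisfies
  \[
    \frac1n\sum_{i=1}^n\big(m_\beta(x_i)-m_v(x_i)\big)^2\to0.
  \]
\end{cor}

If the clean data are drawn independently from one distribution and
$d=o(n)$, the same holds in probability for the mean over that
distribution. Indeed, $|m_\beta(x)-m_v(x)|$ is the measure of the
thresholds in $(0,1)$ that separate the two values. Each threshold
defines a symmetric difference of two halfspaces. These sets have VC
dimension $O(d)$, so their empirical frequencies converge uniformly
\citep{vc}.

Under the assumptions of Corollary~\ref{cor:lasso}, the response of a
dataset to a growing budget can therefore be read off the solutions
of~\eqref{P2}. For instance, let $q_0=q_1$, and let both clean classes
have size $n/2$ and means $\mu^0,\mu^1$. Then
\[
  \partial G(0)=\frac n4(\mu^0-\mu^1)
  +\frac q2\,\omega'(0)\big(\{0\}\times[-1,1]^{d-1}\big).
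\]
Hence, $v=0$ holds if and only if
\[
  \rho\ge\frac{\|\mu^1-\mu^0\|_\infty}{2\omega'(0)}
  \approx2.296\,\|\mu^1-\mu^0\|_\infty.
\]
From this rate on, the predicted probabilities under an optimal attack
collapse to~$1/2$. The rate depends only on the best single feature, no
matter how well the features separate the classes jointly.

\subsection{Loss and Accuracy}

The clean loss commonly serves as a proxy for the classification error.
Knowing the global optimum lets us show that this proxy can fail
completely.

\begin{prop}
  \label{prop:accuracy}
  There are instances with $\lambda=1$, $\rho=1/5$, $q_0=q_1$, and
  $n\to\infty$ in which every optimal solution of \eqref{P1} leaves the
  accuracy on the clean training data at $1-o(1)$, while some feasible
  attack reduces it to zero.
\end{prop}

\begin{proof}
  Let $p$ be a multiple of $5$ and $n=2p^2$. We set
  $x_{i,2}=0.45+0.1\,y_i$ and add a one-hot encoded variable with $p$
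  levels, each containing $p$ observations of either label. By
  Proposition~\ref{prop:examples}, Corollary~\ref{cor:lasso} applies. As
  the second attack, place the points with label $y$ at $x_2=1-y$ and
  set all their level features to~$1/p$. Let $\tilde\beta$ be its
  classifier.

  By uniqueness, both $v$ and $\tilde\beta$ have equal coefficients on
  all levels. For such a vector, let $t$ be the coefficient of $x_2$,
  and let $b$ be the score of the point with $x_2=1/2$ and all level
  features~$1/p$. Its clean loss divided by $n$ is
  $F(b,t)\define\frac12\phi(b-t/20)+\frac12\phi(-b-t/20)$. Define
  \begin{align*}
    F_1(b,t)&\define F(b,t)
      +\tfrac1{10}\big[\omega(b+|t|/2)+\omega(-b+|t|/2)\big],\\
    F_2(b,t)&\define F(b,t)
      +\tfrac1{10}\big[\phi(b+t/2)+\phi(-b+t/2)\big].
  \end{align*}
  Divided by $n$, the objectives minimized by $v$ and $\tilde\beta$ are
  at least $F_1$ and $F_2$, respectively. Equality holds up to $O(1/n)$
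  for fixed $(b,t)$ and zero level coefficients. Both functions are
  strictly convex and coercive. The pairs $(b,t)$ of $v$ and
  $\tilde\beta$ thus converge to their minimizers, which have $b=0$ by
  symmetry.

  At the origin, the right derivatives in $t$ are
  $-1/40+\omega'(0)/10<0$ for $F_1$ and $-1/40+1/20>0$ for~$F_2$, where
  we use $\omega'(0)<0.22$. For large $n$, the vector $v$ therefore
  classifies every clean point correctly with a margin bounded away from
  zero, whereas $\tilde\beta$ misclassifies all of them.
  Corollary~\ref{cor:lasso} completes the proof.
\end{proof}

\section{Convex Reformulation for Light-Tailed Data}
\label{sec:light}

We now turn to data whose linear scores have controlled third moments.
In high dimension, the attacker can still solve the bilinear equations
at a negligible cost. The loss, however, is now nearly quadratic in the
relevant region, which leads to a factor of one half.

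\subsection{Assumptions and Reformulated Problem}

Let $\beta^0$ minimize $f\define L+\lambda\|\cdot\|_2^2$. We set
\[
  H\define\nabla^2f(\beta^0),\quad\|w\|_H^2\define w^\top Hw,\quad
  \|u\|_*^2\define u^\top H^{-1}u,\quad B\define1+\|\beta^0\|_1.
\]
Let $S$ be the smallest number with
$\sum_i|w^\top x_i|^3\le Sn^{-1/2}\|w\|_H^3$ for all~$w$. In this
section, we consider a sequence of instances with \eqref{eq:budget} and
\begin{equation}
  \label{eq:light}
  S^2\rho B\to0,\qquad\rho d/B^5\to\infty,\qquad
  \lambda\|H^{-1}\|_2\to0,\qquad\lambda B^2=O(q).
\end{equation}
For bounded $S$ and $B$, this means $1/d\ll\rho\ll1$ and negligible
regularization. As an example, take independent uniform features, labels
from a logistic model with coefficients of bounded $\ell_1$-norm, a
fixed $\lambda$, and $n$ sufficiently large compared with~$d$. Then $S$
and $B$ are bounded with high probability by Khintchine's inequality and
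the law of large numbers.

For $h=(h^0,h^1)\in\K^2$ with $h_1^y<q_y$, define the concave function
\[
  A(h)\define(\beta^0)^\top(h^0-h^1)-\sum_yq_y\psi(h_1^y/q_y).
\]
Our second convex problem is
\begin{equation}
  \label{P3}\tag{P3}
  V\define\max_h\ A(h)\quad\text{s.t.}\quad\|h^0-h^1\|_*^2\le A(h).
\end{equation}
Since $\psi\le-1/5$ on $[1/6,1/3]$, the choice $h^0=h^1=qc/9$ gives the
first of the bounds
\begin{equation}
  \label{eq:V}
  V\ge q/5,\qquad
  A(h)\le\sum_yq_y\,\omega(M_y(\beta^0))\le qB\quad\text{for all }h.
\end{equation}
The others follow from Lemma~\ref{lem:omega}.

\subsection{Asymptotic Exactness}

\begin{lem}
  \label{lem:quadratic}
  Assume~\eqref{eq:light}. For $\beta=\beta^0+w$, let
  $u\define-\nabla f(\beta)$ and $J\define-w^\top u\ge0$. Uniformly over
  all $\beta$ with $J=O(qB)$ or $\|u\|_*^2=O(qB)$, we have
  \[
    \|u+Hw\|_*=o(\|u\|_*),\quad J=(1+o(1))\|u\|_*^2,\quad
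    L(\beta)-L(\beta^0)=\frac J2+o(J+q).
  \]
\end{lem}

\begin{proof}
  Taylor's formula with $|\sigma''|\le1$ and H\"older's inequality give
  \begin{align*}
    \|u+Hw\|_*&\le Sn^{-1/2}\|w\|_H^2,\\
    \big|f(\beta)-f(\beta^0)-\tfrac12\|w\|_H^2\big|
    &\le Sn^{-1/2}\|w\|_H^3.
  \end{align*}
  Let $R^2=C_1qB$ for a constant $C_1$. Then $Sn^{-1/2}R\to0$. Moreover,
  $\lambda\|w\|_2^2=o(\|w\|_H^2)$ and
  $\lambda|w^\top\beta^0|=o(\sqrt q\,\|w\|_H)$. This proves the three
  claims for $\|w\|_H\le R$. By convexity, $J/\|w\|_H$ is nondecreasing
  along each ray from~$\beta^0$. For $\|w\|_H>R$, we thus eventually
  have $\|u\|_*\ge J/\|w\|_H\ge R/2$ and $J\ge R^2/2$. For large $C_1$,
  the hypothesis excludes this case.
\end{proof}

\begin{thm}
  \label{thm:light}
  Under \eqref{eq:budget} and~\eqref{eq:light},
  \[
    z^*-L(\beta^0)=\Big(\frac12+o(1)\Big)V.
  \]
  The same holds if the attacker is restricted to one location per
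  label.
\end{thm}

\begin{proof}
  \emph{Step 1: Upper bound.}
  Given an attack, let $h^y\define\sum_{k:\,y_k^p=y}\alpha_kx_k^p\in\K$.
  By~\eqref{eq:stationarity}, $u=h^0-h^1$. Jensen's inequality and
  \eqref{eq:V} give
  \[
    J=(\beta^0)^\top u-\sum_k\psi(\alpha_k)\le A(h)\le qB.
  \]
  By Lemma~\ref{lem:quadratic}, $\nu\|u\|_*^2\le A(h)$ holds for some
  $\nu\le1$ with $\nu\to1$. Since $A$ is concave and $A(0)=0$, we obtain
  $\|\nu u\|_*^2\le\nu A(h)\le A(\nu h)$. Thus, $\nu h$ is feasible for
  \eqref{P3} and $J\le V/\nu$. The upper bound follows from
  Lemma~\ref{lem:quadratic} and $V\ge q/5$.

  \emph{Step 2: Two directions of high leverage.}
  Fix $\varepsilon\in(0,1/2)$; implied constants may depend on it. Let
  $\bar h$ now denote $1-\varepsilon$ times a solution of~\eqref{P3},
  and let $\bar u\define\bar h^0-\bar h^1$. Then
  \[
    (1-\varepsilon)V\le A(\bar h)\le V,\qquad
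    \|\bar u\|_*^2\le(1-\varepsilon)^2V,\qquad
    \bar h_1^y\le(1-\varepsilon)q_y.
  \]
  Set $\delta\define(B^5/(\rho d))^{1/4}\to0$ and
  $\Delta\define\delta q/B$. Let $P$ be the orthogonal projection onto
  $(\bar h^0+\Delta c)^\perp$, and draw $\zeta,\zeta'$ independently and
  uniformly from $\{0\}\times\{-1,1\}^{d-1}$.

  Eventually $H\preceq2\nabla^2L(\beta^0)$, so $\tr H\le nd/2$. By
  Markov's inequality, $\|P\zeta\|_H^2$ and $\|P\zeta'\|_H^2$ are both
  at most $2nd$ with probability at least~$1/2$. We also have
  $\mathbb E\|(I-P)\zeta\|_2^2\le1$,
  $\mathbb E(\zeta^\top\zeta')^2\le d$, and $d\to\infty$. Hence, with
  probability tending to one, all $\tau\in\R^2$ satisfy
  \[
    \|P(\tau_1\zeta+\tau_2\zeta')\|_2^2\ge d\,\|\tau\|_2^2/2.
  \]
  Fix $\zeta,\zeta'$ with these properties and let
  $g\define\bar h^0+\Delta(c+\zeta/4)$. The vector
  $P(\tau_1\zeta+\tau_2\zeta')$ has $H$-norm at most
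  $2\sqrt{nd}\,\|\tau\|_2$. Testing the dual norm with it shows
  \begin{equation}
    \label{eq:leverage}
    \|\tau_1g+\tau_2\Delta\zeta'/4\|_*\ge\Lambda\|\tau\|_2,\qquad
    \Lambda\define\frac\Delta{16}\sqrt{\frac dn}
    =\frac{\sqrt{qB^3}}{16\,\delta}.
  \end{equation}

  \emph{Step 3: A two-parameter family.}
  Consider
  \[
    h^0\define(1+\tau_1)g,\qquad
    h^1\define\bar h^1+\Delta\big(c+(\zeta-\tau_2\zeta')/4\big).
  \]
  By~\eqref{eq:leverage}, the vectors
  $u\define h^0-h^1=\bar u+\tau_1g+\tau_2\Delta\zeta'/4$ form an affine
  plane. Using the scalar product of $\|\cdot\|_*$, we write them as
  $u=u^\circ+\xi_1u^1+\xi_2u^2$. Here, $u^\circ$ is the point of least
  norm in the plane, $u^1\define g/\|g\|_*$, and $u^1,u^2$ are
  orthonormal. We restrict $\xi$ to the rectangle
  \[
    |\xi_1|\le\varepsilon\sqrt V,\qquad0\le\xi_2\le2\sqrt V.
  \]
  On it, $\|u\|_*$ and $\|u-\bar u\|_*$ are $O(\sqrt V)$. From
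  \eqref{eq:V} and~\eqref{eq:leverage}, we get $\|\tau\|_2=O(\delta/B)$
  and thus $\|h^y-\bar h^y\|_\infty=O(\delta q/B)$. Eventually,
  $h^y\in\K$ and $0<h_1^y\le(1-\varepsilon/2)q_y$ hold. As $\psi$ is
  uniformly continuous on $[0,1-\varepsilon/2]$, we also have
  $A(h)=A(\bar h)+o(q)$.

  Let $\beta=\beta^0+w$ solve $\nabla f(\beta)=-u$, which
  is~\eqref{eq:stat-h}. By strong convexity, $\beta$ exists and depends
  continuously on~$\xi$. Lemma~\ref{lem:quadratic} applies on the whole
  rectangle.

  \emph{Step 4: The bilinear equations.}
  The equations \eqref{eq:bilinear} are equivalent to
  $\Phi_1=\Phi_2=0$ for
  \[
    \Phi_1\define\beta^\top h^0-q_0\psi(h_1^0/q_0),\qquad
    \Phi_2\define\beta^\top u-\sum_yq_y\psi(h_1^y/q_y)=A(h)-J.
  \]
  Lemma~\ref{lem:quadratic} gives $w^\top u^1=-\xi_1+o(\sqrt V)$. Since
  $qB/\|g\|_*\le qB/\Lambda=o(\sqrt V)$, we obtain
  \[
    \Phi_1=w^\top h^0+O(qB)
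    =(1+\tau_1)\|g\|_*\big(-\xi_1+o(\sqrt V)\big).
  \]
  Thus, $\Phi_1$ has opposite signs on the sides
  $\xi_1=\pm\varepsilon\sqrt V$. On the side $\xi_2=0$, we have
  $J\le((1-\varepsilon)^2+\varepsilon^2+o(1))V$ and hence
  $\Phi_2\ge(\varepsilon-2\varepsilon^2-o(1))V>0$. On the side
  $\xi_2=2\sqrt V$, we have $J\ge(4-o(1))V$ and hence $\Phi_2<0$.

  By the Poincar\'e--Miranda theorem \citep{kulpa}, two continuous
  functions on a rectangle have a common zero if the first has opposite
  signs on one pair of opposite sides and the second on the other pair.
  At this zero, Lemma~\ref{lem:two} yields an attack with
  $J=A(h)\ge(1-\varepsilon-o(1))V$. Lemma~\ref{lem:quadratic} and
  $\varepsilon\to0$ finish the proof.
\end{proof}

By~\eqref{eq:V}, each poisoning point increases the clean loss by at
least $1/10-o(1)$ on average in this regime. The value $V$ has a closed
form if, for both labels, $M_y(\beta^0)$ is attained at a point
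$\bar x^y\in Q$ with $\|\bar x^y\|_*^2\le1/(5q)$. The unconstrained
maximizer $h^y=q_y\omega'(M_y(\beta^0))\bar x^y$ of $A$ is then feasible
for~\eqref{P3}, and Theorem~\ref{thm:light} becomes
\[
  z^*-L(\beta^0)=\Big(\frac12+o(1)\Big)
  \sum_{y=0}^1q_y\,W\big(e^{M_y(\beta^0)-1}\big).
\]

\section{Conclusion}
\label{sec:conclusion}

We have determined the global optimum of the poisoning problem up to a
vanishing relative error in two regimes: data with a three-dimensional
space of spikes, and light-tailed data satisfying~\eqref{eq:light}. In
both, the optimal value comes from a convex problem, and two locations
with the prescribed class counts attain it asymptotically. In the first
regime, the optimally poisoned classifier predicts like an
$\ell_1$-penalized one, and it can remain almost perfectly accurate even
though another attack reverses every prediction.

The bound $U$ is valid for every instance, but our guarantees on its gap
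have large constants. They do not certify optimality for the small
benchmark instances of \citet{costa}, and we report no experiments. The
optimal value remains undetermined at a fixed poisoning rate if
$\kappa_3$ stays bounded away from zero. In view of
Proposition~\ref{prop:accuracy}, it would also be valuable to find
comparable reformulations in which the classification error is the
attacker's objective.

\end{document}
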